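\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof of strong integral ISS]{A short proof that strong ISS
with respect to an Orlicz space implies strong integral ISS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nabiullin and Schwenninger showed that, for linear systems with a strongly
stable semigroup, infinite-time admissibility with respect to an Orlicz space
implies strong integral input-to-state stability, and that the converse fails.
We give short elementary proofs of both statements. The first follows, with
explicit gains, by integrating one pointwise inequality. For the second, any
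strongly but not exponentially stable semigroup will do, with the identity as
input operator.
\end{abstract}

\maketitle

\section{Introduction}
\emph{Input-to-state stability (ISS)} and \emph{integral input-to-state
stability (iISS)}, both due to E.~Sontag \cite{Sontag89,Sontag98}, bound the
state of a system in terms of its initial value and its input. The former
measures the input by a norm, the latter by an integral. We compare the two
for linear systems
\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t)+Bu(t),\quad t\ge0,\quad x(0)=x_0,
\end{equation}
with a semigroup generator $A$ and an input operator $B$ that need not be
bounded. If the semigroup is only required to be strongly stable, one speaks
of \emph{strong ISS (sISS)}, see \cite{MiW}, and \emph{strong integral ISS
(siISS)}.

For exponentially stable semigroups, Jacob, Nabiullin, Partington and
Schwenninger \cite[Thm.~3.1]{JNPS} characterized iISS for bounded inputs as
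ISS with respect to some Orlicz space $E_\Phi$. This theorem enters the study
of bilinear systems in \cite{HJS} and the recent proof that ISS and iISS with
respect to $L^\infty$ coincide for linear systems \cite{APS}. In the strong
setting, Nabiullin and Schwenninger proved that $E_\Phi$-sISS still implies
siISS \cite[Thm.~3.3]{NS}, while the converse is lost \cite[Thm.~3.8]{NS}.

In this note we reprove these two results, Theorems \ref{thm:main} and
\ref{thm:counter}. The proof of the first in \cite{NS}, which refines the one
in \cite{JNPS}, is indirect. It constructs a second Young function dominating
all dilates of $\Phi$ and defines a gain as a supremum over inputs. This gain
is shown to be finite, shown to be continuous at zero by comparing mean
convergence with norm convergence, and finally majorized by a comparison
function. We replace all of these steps by the inequality
\begin{equation}\label{eq:key}
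\Phi(ry)\le\mu(r)\mu(y),\qquad\text{where }\ \mu(r)=r+\frac{\Phi(r^2)}{r}.
\end{equation}
Its proof takes one line, and integrating it bounds the Orlicz norm directly.
For the second result, \cite{NS} builds an input for the shift semigroup on
$L^1(0,\infty)$ from two lemmas on slowly divergent integrals. We use an orbit
of the semigroup as the input, which needs no construction.

The ingredients have precedents. That every $\mathcal K_\infty$-function of a
product is bounded by a product of $\mathcal K_\infty$-functions is due to
Sontag \cite{Sontag98}, see also the survey \cite{Kellett}; \eqref{eq:key} is
an explicit instance for convex functions. The expression $\Phi(r^2)$ occurs
in the auxiliary Young functions of \cite{JNPS,NS}. As far as we recall, the
journal version of \cite{HJS} extracts from the method of \cite{NS} a
non-explicit norm bound like the one in Lemma \ref{lem:norm}, so we claim only
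the closed form and the direct proof of that lemma. Testing with an orbit is a
classical device in stability theorems of Datko and Perron type, see
\cite[Ch.~3]{vN}. Our proofs do not rely on any of these references.

Section \ref{sec:2} fixes the notions, and Section \ref{sec:3} gives the two
proofs.

\section{Admissibility and stability notions}\label{sec:2}
The setting is that of \cite{NS}. Let $X\ne\{0\}$ and $U$ be Banach spaces,
let $A$ generate a $C_0$-semigroup $(T(t))_{t\ge0}$ on $X$, and let
$(T_{-1}(t))_{t\ge0}$ be its extension to the extrapolation space $X_{-1}$.
For $B\in\mathcal L(U,X_{-1})$ we write $\Sigma(A,B)$ for the system
\eqref{eq:sys}. Its mild solution is
\[
x(t)=T(t)x_0+S_tu,\qquad S_tu:=\int_0^tT_{-1}(t-s)Bu(s)\,ds .
\]
The semigroup is \emph{strongly stable} if $T(t)x\to0$ as $t\to\infty$ for
each $x\in X$. In that case $M:=\sup_{t\ge0}\|T(t)\|$ is finite by the uniform
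boundedness principle. It is \emph{exponentially stable} if $\|T(t)\|$ decays
exponentially.

As usual, $\mathcal K$ consists of the continuous, strictly increasing
functions on $[0,\infty)$ that vanish at $0$, and $\mathcal K_\infty$ of the
unbounded ones among them. Equivalently, $\mathcal K_\infty$ is the set of
increasing bijections of $[0,\infty)$. The class $\mathcal L$ consists of the
continuous, strictly decreasing functions on $[0,\infty)$ with limit $0$.

A \emph{Young function} has the form $\Phi(r)=\int_0^r\varphi(s)\,ds$, where
$\varphi\colon[0,\infty)\to[0,\infty)$ is nondecreasing, right-continuous,
unbounded, and vanishes exactly at $0$. Being the mean of $\varphi$ over
$[0,r]$, the function
\begin{equation}\label{eq:g}
g(r):=\Phi(r)/r,\qquad g(0):=0,
\end{equation}
is nondecreasing and continuous on $[0,\infty)$. The \emph{Luxemburg norm} of
a Bochner-measurable function $u\colon(0,t)\to U$ is
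\[
\|u\|_\Phi=\inf\Bigl\{k>0\Bigm|\int_0^t\Phi(\|u(s)\|/k)\,ds\le1\Bigr\},
\]
and $E_\Phi(0,t;U)$ is the closure of $L^\infty(0,t;U)$ in the space of
functions for which this norm is finite. Below, $Z$ stands for $L^1$,
$L^\infty$ or $E_\Phi$.

\begin{definition}
The system $\Sigma(A,B)$ is \emph{infinite-time $Z$-admissible} if there is a
$c>0$ such that $S_tu\in X$ and $\|S_tu\|\le c\|u\|_{Z(0,t;U)}$ for all $t>0$
and $u\in Z(0,t;U)$.
\end{definition}

In \cite{NS} this is stated with $T_{-1}(s)$ in place of $T_{-1}(t-s)$. The
two forms agree, since $u\mapsto u(t-\cdot)$ is an isometry of $Z(0,t;U)$ onto
itself.

\begin{definition}
Suppose that $x(t)\in X$ for all $t\ge0$, $x_0\in X$ and $u\in Z(0,t;U)$. The
system is \emph{$Z$-sISS} if, for all these data,
\begin{equation}\label{eq:sISS}
\|x(t)\|\le\beta(x_0,t)+\gamma(\|u\|_{Z(0,t;U)}),
\end{equation}
and it is \emph{$Z$-siISS} if, for all these data,
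\begin{equation}\label{eq:siISS}
\|x(t)\|\le\beta(x_0,t)+\theta\Bigl(\int_0^t\mu(\|u(s)\|)\,ds\Bigr).
\end{equation}
Here $\gamma,\mu\in\mathcal K$, $\theta\in\mathcal K_\infty$ and
$\beta\colon X\times[0,\infty)\to[0,\infty)$ are some fixed functions, with
$\beta(x,\cdot)\in\mathcal L$ for $x\ne0$, and $\theta(\infty):=\infty$. By
siISS we mean $L^\infty$-siISS.
\end{definition}

The following observation from \cite[Prop.~2.7]{NS} translates between sISS
and admissibility. We include a proof to keep the note self-contained.

\begin{proposition}\label{prop:adm}
The system $\Sigma(A,B)$ is $Z$-sISS if and only if it is infinite-time
$Z$-admissible and its semigroup is strongly stable.
\end{proposition}

\begin{proof}
Assume \eqref{eq:sISS}. Taking $u=0$ gives $\|T(t)x_0\|\le\beta(x_0,t)$ and
hence strong stability. Fix $x_0\ne0$. If $\|u\|_{Z(0,t;U)}\le1$, then
$S_tu=x(t)-T(t)x_0$ lies in $X$ and has norm at most
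$c:=2\beta(x_0,0)+\gamma(1)$. For the converse take $\gamma(r)=cr$ and
\begin{equation}\label{eq:beta}
\beta(x,t)=e^{-t}\|x\|+\sup_{s\ge t}\|T(s)x\|.
\end{equation}
The supremum is nonincreasing in $t$ and tends to $0$. It is continuous, as
its values at $t$ and $t'$ differ by at most $M\|T(t)x-T(t')x\|$. Thus
$\beta(x,\cdot)\in\mathcal L$ for $x\ne0$.
\end{proof}

\section{Main results}\label{sec:3}
We start with a bound for the Luxemburg norm that does not depend on the
length of the time interval.

\begin{lemma}\label{lem:norm}
Let $\Phi$ be a Young function. Put $\mu(0)=\rho(0)=0$ and
\[
\mu(r)=r+\frac{\Phi(r^2)}{r},\qquad \rho(r)=\frac1{\mu^{-1}(1/r)},\qquad r>0 .
\]
Then $\mu,\rho\in\mathcal K_\infty$, and
\begin{equation}\label{eq:norm}
\|u\|_\Phi\le\rho\Bigl(\int_0^t\mu(\|u(s)\|)\,ds\Bigr)
\end{equation}
for every $t\ge0$ and every measurable $u\colon(0,t)\to U$ for which the
integral is finite.
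\end{lemma}

\begin{proof}
With $g$ from \eqref{eq:g} we have $\mu(r)=r(1+g(r^2))$. Hence $\mu$ is an
increasing bijection of $[0,\infty)$, and so is $\rho$. For $r,y\ge0$ we have
$ry\le\max\{r^2,y^2\}$, and therefore
\[
\Phi(ry)=ry\,g(ry)\le ry\,\bigl(1+g(r^2)\bigr)\bigl(1+g(y^2)\bigr)=\mu(r)\mu(y),
\]
which is \eqref{eq:key}. Let $a$ be the integral in \eqref{eq:norm}. If $a=0$,
then $u=0$ almost everywhere. Otherwise, $y=\mu^{-1}(1/a)$ satisfies
\[
\int_0^t\Phi(y\|u(s)\|)\,ds\le\mu(y)\,a=1,
\]
so that $\|u\|_\Phi\le1/y=\rho(a)$.
\end{proof}

\begin{theorem}\label{thm:main}
If $\Sigma(A,B)$ is $E_\Phi$-sISS for some Young function $\Phi$, then it is
$L^\infty$-siISS. More precisely, if \eqref{eq:sISS} holds for $Z=E_\Phi$,
then \eqref{eq:siISS} holds with the same $\beta$ and with
$\theta=\rho+\gamma\circ\rho$, where $\mu$ and $\rho$ are as in Lemma
\ref{lem:norm}.
\end{theorem}

\begin{proof}
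Every $u\in L^\infty(0,t;U)$ belongs to $E_\Phi(0,t;U)$, so $x(t)\in X$.
Insert \eqref{eq:norm} into \eqref{eq:sISS}, and note that
$\gamma\circ\rho\le\theta\in\mathcal K_\infty$.
\end{proof}

By Proposition \ref{prop:adm}, the theorem applies to every infinite-time
$E_\Phi$-admissible system with a strongly stable semigroup. We turn to the
failure of the converse.

\begin{theorem}\label{thm:counter}
Let $(T(t))_{t\ge0}$ be strongly stable but not exponentially stable, and let
$U=X$ and $B=I$. Then the following hold.
\begin{enumerate}
\item $\Sigma(A,I)$ is infinite-time $L^1$-admissible, $L^1$-siISS and
$L^\infty$-siISS.
\item If $Z=L^\infty$, or $Z=E_\Phi$ for any Young function $\Phi$, then
$\Sigma(A,I)$ is neither infinite-time $Z$-admissible nor $Z$-sISS.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\|S_tu\|\le M\int_0^t\|u(s)\|\,ds$. This gives (1), with $\mu(r)=r$,
$\theta(r)=Mr$ and $\beta$ from \eqref{eq:beta}.

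For (2), by Proposition \ref{prop:adm} it suffices to rule out infinite-time
$Z$-admissibility. Suppose that it holds with constant $c$. For a unit vector
$v\in X$, the continuous input $u(s)=T(s)v$ is bounded by $M$ and satisfies
$S_tu=tT(t)v$. Hence
\[
t\,\|T(t)v\|\le c\,\|u\|_{Z(0,t;X)},\qquad t>0.
\]
If $Z=L^\infty$, this yields $\|T(t)\|\le cM/t$. If $Z=E_\Phi$, take
$\varepsilon>0$ and $t=1/\Phi(\varepsilon)$. Then
$\|u\|_\Phi\le M/\varepsilon$, so $\|T(t)\|\le cMg(\varepsilon)$, which tends
to $0$ with $\varepsilon$. In both cases $\|T(t)\|<1$ for some $t>0$. Since
$\|T(nt+s)\|\le M\|T(t)\|^n$ for $n\in\mathbb N$ and $s\ge0$, the semigroup is
exponentially stable, a contradiction.
\end{proof}

Such semigroups exist. The left shift on $L^1(0,\infty)$ satisfies
$\|T(t)f\|=\int_t^\infty|f|\to0$ and $\|T(t)\|=1$. This is the system used in
\cite[Thm.~3.8]{NS}, so all assertions of that theorem follow. An example on a
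Hilbert space, with bounded generator, is $T(t)(x_n)_{n\ge1}=(e^{-t/n}x_n)_{n\ge1}$
on $\ell^2$.

\section{Concluding remarks}
The proof of Theorem \ref{thm:main} uses neither linearity nor the semigroup,
so it applies to any system that satisfies \eqref{eq:sISS} with $Z=E_\Phi$. As
$\beta$ is left unchanged, it also proves that $E_\Phi$-ISS implies
$L^\infty$-iISS, which is the implication (i)$\Rightarrow$(ii) of
\cite[Thm.~3.1]{JNPS}. We have not treated the partial converse
\cite[Thm.~3.5]{NS}.

The arguments in \cite{NS} give some information on the integrand in
\eqref{eq:siISS} beyond what the theorems there state. This can be recovered
too. Suppose that $\Psi,\nu\in\mathcal K_\infty$ satisfy
\begin{equation}\label{eq:asym}
\Phi(ry)\le\Psi(r)\nu(y),\qquad r,y\ge0 .
\end{equation}
Choosing $y=\nu^{-1}(1/a)$ in the proof of Lemma \ref{lem:norm}, we obtain
that lemma and Theorem \ref{thm:main} with $\Psi$ in place of $\mu$ and with
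$\rho(a)=1/\nu^{-1}(1/a)$. To verify \eqref{eq:asym} in the two cases below,
note that the monotonicity of $g$ gives $\Phi(ry)\le y\,\Phi(nr)$ for $y>0$
and $n=\lceil y\rceil$.

\begin{rem}
The integrand can be taken to be a Young function. With $\mu$ from Lemma
\ref{lem:norm}, let
\[
\Psi(r)=\sum_{n\ge1}\frac{\Phi(nr)}{2^n\mu(n)}=\int_0^r\psi(s)\,ds,\qquad
\psi(s)=\sum_{n\ge1}\frac{n\varphi(ns)}{2^n\mu(n)} .
\]
For $R>0$ and $s\in[0,R]$ we have
$n\varphi(ns)\le\Phi(2nR)/R\le\mu(n)\mu(2R)/R$. So the second series converges
uniformly on $[0,R]$, and $\psi$ inherits from $\varphi$ the properties that
make $\Psi$ a Young function. Since $\Phi(nr)\le2^n\mu(n)\Psi(r)$, inequality
\eqref{eq:asym} holds with $\nu(y)=y\,2^{y+1}\mu(y+1)$.
\end{rem}

\begin{rem}
Suppose that $\Phi(2r)\le K\Phi(r)$ for some $K>1$ and all $r\ge0$. Then
$\Phi(nr)\le\Phi(2^nr)\le K^n\Phi(r)$, so \eqref{eq:asym} holds with
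$\Psi=\Phi$ and $\nu(y)=yK^{y+1}$. Lemma \ref{lem:norm} does not require $u$
to be bounded. Hence, under this $\Delta_2$-condition, $E_\Phi$-sISS implies
$E_\Phi$-siISS with integrand $\Phi$ itself, which gives \cite[Thm.~3.9]{NS}.
\end{rem}

\end{document}
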